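\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rk_{psd}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\title{Tight semidefinite bounds for polynomials of an integer linear form:\\
a square-root saving over Sum-of-Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $F$ be a fixed univariate polynomial that is nonnegative on the integers but not on the reals. We show that the smallest semidefinite relaxation proving $F(a\cdot x-u)\ge0$ on $\{0,1\}^n$ for all integral $a$ and $u$ has size $2^{n/2\pm o(n)}$. Here size is the order of the matrix, and the feasible region may not depend on $a$ and $u$. These families include the hypermetric inequalities of the cut polytope. They also include the polynomials of Laurent and of Kurpisz, Lepp\"anen and Mastrolilli, for which the Sum-of-Squares (SoS)/Lasserre hierarchy needs size more than $2^{n-1}$ when $n$ is odd. So on these families the hierarchy is quadratically larger than necessary.

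The lower bound extends to a dichotomy for every fixed polynomial $F$ that is nonnegative on $\Z^m$. Either $F$ is a sum of squares, and a constant level of the hierarchy proves $F(Ux-u)\ge0$ for all integral $U$ and $u$, or every semidefinite relaxation that does so has size at least $2^{n/2-o(n)}$.
\end{abstract}

\section{Introduction}

We study semidefinite (SDP) relaxations of the binary polynomial optimization problem
$$\min_{x\in\{0,1\}^n}f(x).$$
The standard relaxations come from the Sum-of-Squares (SoS)/Lasserre hierarchy~\cite{Las,Par}, whose level $t$ uses a matrix indexed by the monomials of degree at most $t$. Level $\lceil n/2\rceil$ is exact for quadratic forms in $\pm1$ variables~\cite{FSP16}, and level $\lceil(n+r-1)/2\rceil$ is exact for polynomials of degree $r$~\cite{STKI}. Kurpisz, Lepp\"anen and Mastrolilli~\cite{KLM} proved that the latter bound is attained, for $r=2d$ and odd $n>2d$, by
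\begin{equation}\label{eq:fd}
f_d(x)=F_d\bigl(\|x\|_1-\lfloor n/2\rfloor\bigr),\qquad F_d(y)=(y+d-1)(y+d-2)\cdots(y-d).
\end{equation}
The case $d=1$ goes back to Grigoriev~\cite{Gri} and Laurent~\cite{Lau}. The function $f_d$ is nonnegative only because $\|x\|_1$ is an integer, and the hierarchy needs a matrix of order more than $2^{n-1}$ to use this fact.

Is this cost particular to the hierarchy, or does every SDP pay it? A single function can be built into a small SDP, so the question concerns one relaxation that serves a whole family, as the hierarchy does. The natural family here consists of the functions $F_d(a\cdot x-u)$ with $a\in\Z^n$ and $u\in\Z$. For $d=1$ these are the hypermetric inequalities of the cut polytope and their switchings, which include the triangle and clique inequalities~\cite{DL}.

Several results show that general SDPs are not much stronger than the hierarchy. Fawzi, Saunderson and Parrilo~\cite{FSP15} derived from Laurent's theorem an exponential lower bound for equivariant lifts of the cut polytope. Lee, Raghavendra and Steurer~\cite{LRS} proved that the hierarchy is optimal among polynomial-size SDPs for constraint satisfaction. They also used $f_1$ to obtain the bound $2^{\Omega(n^{2/13})}$ for arbitrary lifts of the cut polytope; limits of this use of $f_1$ were found in~\cite{LPWY}. Exponential lower bounds for unrestricted SDPs have appeared recently, for perfect matching~\cite{OAI} and for constraint satisfaction~\cite{KL}; see also~\cite{BI}. The theorem of Kothari and Lin~\cite{KL} starts from an SoS lower bound that survives noise, whereas a constant amount of noise turns $f_1$ into a sum of squares of affine functions for large $n$. Moreover, a bound of the form $2^{\Omega(n)}$ does not decide our question, which is about the constant in the exponent.

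\paragraph*{Our Results.}
We determine that constant. Fix a univariate polynomial $F$ that is nonnegative on $\Z$ but not on $\R$. We prove that the smallest SDP relaxation certifying $F(a\cdot x-u)\ge0$ for all integral $a,u$ has size
$$2^{n/2\pm o(n)}.$$
Throughout, size means the order of the matrix. We claim no saving in the number of scalar variables or in running time.

Our first result is the upper bound (Theorem~\ref{thm:upper}). Split the variables into two halves, and keep the monomials that have degree at most $t$ in at least one half. The resulting principal submatrix of the full moment matrix has order $O(n^t2^{n/2})$. With $t=\lfloor r/2\rfloor+1$ it certifies all the above inequalities of degree at most $r$ at once. It also solves exactly every symmetric problem of degree $r$, with any set of variables complemented.

Our second result is the matching lower bound, for all SDP relaxations and for any fixed number of linear forms (Theorem~\ref{thm:lower}). If a fixed $F$ is nonnegative on $\Z^m$ and is not a sum of squares, then certifying $F(Ux-u)\ge0$ for all integral $U,u$ needs size $2^{(1/2-\varepsilon)n}$. This holds already when the entries of $U$ are bounded in terms of $F$ and $\varepsilon$. For unit weights our bounds are exponential but not tight (Theorem~\ref{thm:unit}). In particular, for fixed $d$ the $2^n$ complementations of $f_d$ need size between $(4/3)^{n/2-o(n)}$ and $O(n^d2^{n/2})$.

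Both proofs concern the frequencies that occur in a sum of squares on the integers. For the upper bound we write $F$ as an integral of squares that involve only \emph{two} frequencies each. The construction is a Darboux transformation in the spirit of Krein~\cite{Kre} and Adler~\cite{Adl}. We then shift the frequencies by a unimodular factor, as in~\cite{FSP16}, so that each half of the variables carries one of them. This resembles the meet-in-the-middle algorithm for subset sum~\cite{HS}. A square-root saving is also known for the inner product matrix~\cite{LWW}.

For the lower bound we show that a smaller SDP yields squares whose frequencies form \emph{one} narrow cluster, and that such squares cannot exploit integrality. We treat the variables block by block with fresh randomness, as is also done in~\cite{OAI}. To lose nothing in the exponent we borrow ideas from quantum information theory: sequential bounds on R\'enyi entropies~\cite{DFR}, complex interpolation~\cite{Bei} and pinching~\cite{Hay}. No result of these papers is needed.

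\section{Semidefinite relaxations}

Let $N=\{1,\dots,n\}$, $N_1=\{1,\dots,\lfloor n/2\rfloor\}$ and $N_2=N\setminus N_1$. For a collection $\cQ$ of subsets of $N$, let $v(x)\in\R^{\cQ}$ be the vector of the monomials $\prod_{i\in J}x_i$ with $J\in\cQ$.

\begin{definition}
The moment relaxation of $\min f$ indexed by $\cQ$ minimizes $\sum_x\mu(x)f(x)$ over all $\mu:\{0,1\}^n\to\R$ such that
$$\sum_x\mu(x)=1,\qquad \sum_x\mu(x)\,v(x)v(x)^\top\succeq0 .$$
\end{definition}

Level $t$ of the SoS hierarchy is the case $\cQ=\{J:|J|\le t\}$. We use instead
$$\cQ_t=\bigl\{J\subseteq N:\ \min(|J\cap N_1|,|J\cap N_2|)\le t\bigr\},\qquad |\cQ_t|=O(n^t2^{n/2}),$$
and we write $V_t$ for the span of the corresponding monomials. If $f-\lambda$ is a sum of squares from $V_t$, then the relaxation indexed by $\cQ_t$ has value at least $\lambda$. A convergent integral $\int|g_\theta|^2d\theta$, where the real and imaginary parts of each $g_\theta$ lie in $V_t$, is such a sum of squares: integrate the Gram matrices.

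General relaxations are measured by the following quantity.

\begin{definition}
Let $\cF$ be a family of nonnegative functions on $\{0,1\}^n$. Its psd rank $\rk\cF$ is the least $D$ for which there are positive semidefinite $D\times D$ matrices $A_x$ and $B_f$ with $f(x)=\tr(A_xB_f)$ for all $x\in\{0,1\}^n$ and $f\in\cF$.
\end{definition}

By the factorization theorem~\cite{GPT,FMPTW,BPZ}, $\rk\cF$ equals, up to an additive constant, the least size of an SDP relaxation that has one feasible region for all $f\in\cF$ and gives each of them a nonnegative value. If all members of $\cF$ are sums of squares from $V_t$, then the choice $A_x=v(x)v(x)^\top$ shows $\rk\cF\le|\cQ_t|$.

\subsection{Three matrix inequalities}

The lower bound uses three standard facts. The first is the Cauchy--Schwarz inequality for scalars $c_i$ and matrices $Y_i$:
\begin{equation}\label{eq:cs}
\Bigl(\sum_ic_iY_i\Bigr)\Bigl(\sum_ic_iY_i\Bigr)^*\preceq\Bigl(\sum_i|c_i|\Bigr)\sum_i|c_i|\,Y_iY_i^*.
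\end{equation}
The second is the Lieb--Thirring inequality (see~\cite{Ara}): for $W\succeq0$ and real $p\ge1$,
\begin{equation}\label{eq:lt}
\tr\,(\Phi^*W\Phi)^p\le\tr\bigl(W^p(\Phi\Phi^*)^p\bigr).
\end{equation}
The third is the three-lines theorem. Suppose an entire matrix function is bounded on the strip $0\le\operatorname{Re}\zeta\le1$ and has operator norm at most $1$ on its boundary. Then it has operator norm at most $1$ on the whole strip.

\section{A square-root saving for polynomials of one linear form}

Call a univariate polynomial \emph{paired} if it is monic of degree $2d$, has $2d$ distinct integer roots, and is nonnegative on $\Z$. Equivalently, its roots form $d$ disjoint pairs $\{j,j+1\}$. The polynomial $F_d$ and its integer translates are paired.

\begin{theorem}\label{thm:upper}
Let $a\in\Z^n$, and let $\ell_0$ and $\ell_1$ be the minimum and maximum of $a\cdot x$ on $\{0,1\}^n$. Let $F\in\R[y]$ have degree at most $r$ and be nonnegative at the integers of $[\ell_0,\ell_1]$. Then $F(a\cdot x)$ is a sum of squares from $V_t$ for $t=\lfloor r/2\rfloor+1$. If $F$ is paired of degree $2d$, then $t=d$ suffices.
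\end{theorem}

If $a\in\{0,\pm1\}^n$, then $a\cdot x$ takes every integer value in $[\ell_0,\ell_1]$. Subtracting the minimum, we see that the relaxation indexed by $\cQ_t$ then minimizes $F(a\cdot x)$ exactly, for every $F$ of degree at most $r$. This covers all symmetric problems of degree $r$ and their complementations.

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph*{The case $d=1$.}
For every integer $y$,
\begin{equation}\label{eq:d1}
y(y-1)=\frac1{2\pi}\int_{|z|=1}\Bigl|\,y-\frac{1-z^y}{1-z}\Bigr|^2\,|dz| .
\end{equation}
Indeed, the expression inside the modulus is $(y-1)-z-\dots-z^{y-1}$ for $y\ge1$ and $y+z^{-1}+\dots+z^{y}$ for $y\le0$, so \eqref{eq:d1} is Parseval's identity. As a function of $y$, that expression is a polynomial plus a multiple of one exponential. We extend this form to all paired polynomials.

\paragraph*{Paired polynomials of degree $2d$.}
Let $F$ be paired of degree $2d\ge2$, and let $0<\theta<\pi$. We consider functions
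\begin{equation}\label{eq:form}
g(y)=P(y)e^{iy\theta}+Q(y)e^{-iy\theta}
\end{equation}
with complex polynomials $P,Q$. For an entire function $h$ we write $\bar h(y)=\overline{h(\bar y)}$.

\begin{lemma}\label{lem:unique}
If $\deg P,\deg Q<d$ and $g$ vanishes at all roots of $F$, then $P=Q=0$.
\end{lemma}

\begin{proof}
The function
$$H=\frac{g\bar g}{F}=\frac{P\bar P+Q\bar Q+P\bar Qe^{2iy\theta}}{F}+\frac{Q\bar Pe^{-2iy\theta}}{F}$$
is entire, and $|H(y)|\le Ce^{2\theta|\operatorname{Im}y|}/(1+|y|^2)$. Since $2\theta<2\pi$, closing the contour shows that $\int_\R H(y)e^{2\pi ily}dy=0$ for all integers $l\ne0$. Poisson summation therefore gives $\sum_{y\in\Z}H(y)=\int_\R H$.

Move this integral to the line $\operatorname{Im}y=1$. The first fraction contributes zero, as we see by closing the contour upwards. For the second we close it downwards. At a root $j$ of $F$ we have $Q(j)e^{-2ij\theta}=-P(j)$, so the residues add up to $-\sum_jP(j)\bar P(j)/F'(j)$. This sum vanishes because $\deg P\bar P\le2d-2$.

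Hence $\sum_{y\in\Z}H(y)=0$. The terms are zero at the roots of $F$ and equal $|g(y)|^2/F(y)\ge0$ elsewhere, so $g$ vanishes on $\Z$. Since $e^{2i\theta}\ne1$, the sequences $y^l$ and $y^le^{2iy\theta}$, $l\ge0$, are linearly independent. Thus $P=Q=0$.
\end{proof}

By Lemma~\ref{lem:unique}, exactly one function $g_\theta$ of the form \eqref{eq:form} vanishes at the roots of $F$ and has $P$ monic of degree $d$ and $\deg Q<d$. The defining equations read $P(j)z^j+Q(j)=0$ with $z=e^{2i\theta}$. So the coefficients of $P$ and $Q$ are rational functions of $z$, with no pole on the unit circle except possibly $z=1$.

\begin{lemma}\label{lem:small}
For each fixed real $y$ we have $g_\theta(y)=O(\theta^d)$ as $\theta\downarrow0$.
\end{lemma}

\begin{proof}
Put $h_\theta(s)=\theta^dg_\theta(s/\theta)=s^de^{is}+w_\theta(s)$. Then $w_\theta$ lies in the $2d$-dimensional solution space of $(\partial^2+1)^dw=0$. Let $j_1,\dots,j_{2d}$ be the roots of $F$. The divided differences $h_\theta[j_1\theta,\dots,j_l\theta]$ vanish for $l=1,\dots,2d$. As $\theta\to0$, these functionals converge to $h\mapsto h^{(l-1)}(0)/(l-1)!$, and the limits are linearly independent on the solution space. Hence $w_\theta$ converges in that space. Newton's interpolation formula now gives
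$$h_\theta(y\theta)=\theta^{2d}F(y)\,h_\theta[j_1\theta,\dots,j_{2d}\theta,y\theta]=O(\theta^{2d}).$$
Dividing by $\theta^d$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:identity}
For every integer $y$ we have $F(y)=\frac1\pi\int_0^\pi|g_\theta(y)|^2d\theta$.
\end{lemma}

\begin{proof}
A dot denotes $\partial/\partial\theta$ and a prime denotes $\partial/\partial y$. The polynomial $P\bar P-Q\bar Q$ is monic of degree $2d$ and vanishes at the roots of $F$, so it equals $F$. The function
$$\dot g-iyg=\dot Pe^{iy\theta}+(\dot Q-2iyQ)e^{-iy\theta}$$
also vanishes at the roots of $F$, and $\deg\dot P<d$. Let $\kappa=\kappa(\theta)$ be the coefficient of $y^d$ in $-2iyQ$. Lemma~\ref{lem:unique} applies to $\dot g-iyg-\kappa\bar g$, and therefore
$$\dot g=iyg+\kappa\bar g .$$
For real $y$ put $\omega=\operatorname{Im}(\bar gg')$. Then
$$\dot\omega=\operatorname{Im}\bigl[(-iy\bar g+\bar\kappa g)g'+\bar g(ig+iyg'+\kappa\bar g')\bigr]=|g|^2,$$
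because $\bar\kappa gg'+\kappa\bar g\bar g'$ is real. On the other hand, differentiating \eqref{eq:form} in $y$ gives
$$\omega=\theta F(y)+R,\qquad R=\operatorname{Im}\bigl[\bar PP'+\bar QQ'+\bar PQ'e^{-2iy\theta}+\bar QP'e^{2iy\theta}\bigr].$$
For an integer $y$, the quantity $R$ is a rational function of $z=e^{2i\theta}$ whose only possible pole on the unit circle is $z=1$. By Lemma~\ref{lem:small}, $\dot R=|g|^2-F(y)$ is bounded as $\theta\downarrow0$, so $z=1$ is not a pole either. Hence $\int_0^\pi\dot R\,d\theta=0$, as required.
\end{proof}

Now write $a\cdot x=s_1+s_2$, where $s_l=\sum_{i\in N_l}a_ix_i$. Multiplication by $e^{i\theta(s_1-s_2)}$ gives
$$|g_\theta(a\cdot x)|=\bigl|P(a\cdot x)e^{2i\theta s_1}+Q(a\cdot x)e^{-2i\theta s_2}\bigr| .$$
The first summand has degree at most $d$ in the variables of $N_2$. The second has degree at most $d$ in the variables of $N_1$. By Lemma~\ref{lem:identity}, $F(a\cdot x)$ is a sum of squares from $V_d$.

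\paragraph*{General polynomials.}
We may assume $1\le r\le\ell_1-\ell_0$. Otherwise either the function is constant, or we replace $F$ by its interpolant on the integers of $[\ell_0,\ell_1]$ and lower $r$. The inequality $F\ge0$ is valid for the cyclic polytope spanned by the points $(y,y^2,\dots,y^r)$ for these integers $y$. Hence $F$ is a nonnegative combination of the polynomials that define its facets. By Gale's evenness condition~\cite[Theorem~0.7]{Zie}, these have the form
$$(y-\ell_0)^{e_0}(\ell_1-y)^{e_1}G(y),$$
where $e_0,e_1\in\{0,1\}$, the polynomial $G$ is paired of degree $2d\ge0$, and $e_0+e_1+2d=r$. Both $a\cdot x-\ell_0$ and $\ell_1-a\cdot x$ are nonnegative combinations of the functions $x_i=x_i^2$ and $1-x_i=(1-x_i)^2$. Multiplication by an affine function maps $V_t$ into $V_{t+1}$, and $d+e_0+e_1\le\lfloor r/2\rfloor+1$. This proves Theorem~\ref{thm:upper}.\qed

\section{Tightness of the square-root saving}

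In this section $F$ is a fixed polynomial and $n$ tends to infinity.

\begin{theorem}\label{thm:lower}
Let $F\in\R[y_1,\dots,y_m]$ be nonnegative on $\Z^m$, and suppose that $F$ is not a sum of squares of real polynomials. For every $\varepsilon>0$ there is an integer $\sigma$ such that, for all large $n$,
$$\rk\bigl\{F(Ux-u):\ U\in\{0,\dots,\sigma\}^{m\times n},\ u\in\Z^m\bigr\}\ge2^{(1/2-\varepsilon)n}.$$
\end{theorem}

If $F$ is a sum of squares, then level $\frac12\deg F$ of the hierarchy certifies all these functions. So with unrestricted integer weights the psd rank is either polynomial or at least $2^{n/2-o(n)}$. A univariate polynomial is a sum of squares exactly when it is nonnegative on $\R$, and Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following.

\begin{corollary}\label{cor:tight}
If $F\in\R[y]$ is nonnegative on $\Z$ but not on $\R$, then
$$\rk\{F(a\cdot x-u):\ a\in\Z^n,\ u\in\Z\}=2^{n/2\pm o(n)} .$$
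The same holds for the subfamily with $u=0$, and in particular for the hypermetric inequalities $(a\cdot x)(a\cdot x-1)\ge0$.
\end{corollary}

For the last statement, restrict to $x_n=1$ and let $a_n$ play the role of $-u$.

Corollary~\ref{cor:tight} also applies to $F-\lambda$ whenever $\min_\R F<\lambda\le\min_\Z F$, so the transition is abrupt. In the worst case over $a$ and $u$, a relaxation of size $2^{(1/2-\varepsilon)n}$ improves on the trivial bound $\min_\R F$ by only $o(1)$. A relaxation of size $n^{O(1)}2^{n/2}$ always reaches $\min_\Z F$.

\begin{theorem}\label{thm:unit}
If $F\in\R[y]$ is nonnegative on $\Z$ but not on $\R$, then
\begin{align*}
\rk\bigl\{F(\|x\oplus s\|_1-\lfloor n/2\rfloor):\ s\in\{0,1\}^n\bigr\}&\ge(4/3)^{n/2-o(n)},\\
\rk\bigl\{F(a\cdot x-u):\ a\in\{0,\pm1\}^n,\ u\in\Z\bigr\}&\ge(7/4)^{n/2-o(n)}.
\end{align*}
\end{theorem}

\subsection{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:unit}}

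Let $\T=\R/\Z$ and $e(t)=e^{2\pi it}$. For $\theta\in\T^m$, let $\|\theta\|$ be its distance from $0$ in the maximum norm. For a distribution $\nu$ on $\Z^m$ put $\hat\nu(\theta)=\E_{v\sim\nu}\,e(\theta\cdot v)$. A function $g:\Z^m\to\C$ has \emph{spectrum in} $S\subseteq\T^m$ if $g(y)=\int e(-\theta\cdot y)\,d\mu(\theta)$ for a finite complex measure $\mu$ carried by $S$.

An \emph{approximation} of $F$ is a sequence of functions $G_n$ on $\Z^m$, each a finite sum $\sum|g|^2$, such that $G_n\le2F+1$ and $G_n\to F$ pointwise. The functions $g$ are its \emph{terms}. The approximation is \emph{$\eta$-narrow} if each term has spectrum in some translate of $[-\eta,\eta]^m$. The next lemma follows from the sampling formula and is proved in the Appendix.

\begin{lemma}\label{lem:narrow}
\begin{enumerate}
\item[(a)] If $F$ has an $\eta$-narrow approximation with $0<\eta<1/4$, then $F\ge0$ on $\R^m$.
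\item[(b)] If $F$ has $\eta$-narrow approximations for arbitrarily small $\eta>0$, then $F$ is a sum of squares of real polynomials.
\end{enumerate}
\end{lemma}

The main step turns a small factorization into an approximation with restricted spectra.

\begin{proposition}\label{prop:main}
Let $F$ be a polynomial that is nonnegative on $\Z^m$, and let $0\le\rho<1$ and $0<\varepsilon\le1$. Let $\nu$ be a distribution with finite support $\Xi\subset\Z^m$ containing the unit vectors $e_1,\dots,e_m$. For each $m\times n$ matrix $U$ with columns in $\Xi$, let $u_U$ be a most likely value of $Ux$ for uniform $x\in\{0,1\}^n$. Suppose that, for infinitely many $n$,
\begin{equation}\label{eq:D}
\rk\{F(Ux-u_U)\}_U\le\Bigl(\frac2{1+\rho}\Bigr)^{n/2}e^{-\varepsilon n}.
\end{equation}
Then $F$ has an approximation in which every term has spectrum in some set $S$ satisfying
\begin{equation}\label{eq:S}
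|\hat\nu(\theta'-\theta)|>\rho\qquad\text{for all }\theta,\theta'\in S .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\nu$ be uniform on $\{0,\dots,\sigma\}^m$ and let $\rho=\sigma^{-1/2}$. Since $|\hat\nu(\theta)|\le1/(2\sigma\|\theta\|)$, a set satisfying \eqref{eq:S} has diameter at most $\sigma^{-1/2}$. By Lemma~\ref{lem:narrow}(b), $F$ has no $\sigma^{-1/2}$-narrow approximation once $\sigma$ is large. For such $\sigma$, Proposition~\ref{prop:main} shows that the psd rank is at least $(2/(1+\sigma^{-1/2}))^{n/2-o(n)}$. Now take $\sigma$ large in terms of $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unit}]
A subset of $\T$ whose pairwise distances are below $1/3$ lies in an arc of length $1/3$. To see this, lift it to an open interval of length $2/3$ centered at one of its points, and note that no two lifts differ by a number in $[1/3,2/3]$.

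For the second bound take $\nu(0)=3/7$, $\nu(\pm1)=2/7$ and $\rho=1/7$. Then $|\hat\nu(\theta)|=|3+4\cos2\pi\theta|/7\le\rho$ whenever $\|\theta\|\ge1/3$. If the bound failed, Proposition~\ref{prop:main} would give a $\frac16$-narrow approximation of $F$, contradicting Lemma~\ref{lem:narrow}(a).

For the first bound take $\nu$ uniform on $\{\pm1\}$ and $\rho=1/2$. With $a_i=1-2s_i$ we have $\|x\oplus s\|_1-\lfloor n/2\rfloor=a\cdot x-u$, where $u$ is a most likely value of $a\cdot x$. Condition \eqref{eq:S} reads $\|2\theta'-2\theta\|<1/3$. If the bound failed, restricting the approximation to even arguments would give a $\frac16$-narrow approximation of $F(2y)$. This again contradicts Lemma~\ref{lem:narrow}(a).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

The idea is to multiply $A_x^{1/2}$ by the phase $e(\theta\cdot Ux)$ and to estimate $\theta$ by a sequence of measurements. Each block of variables may cast a vote for one candidate. We show that the true candidate receives many votes and that distant candidates receive few. Every sequence of votes then supplies terms whose spectra consist of the $\theta$ consistent with it.

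\paragraph*{Setup.}
We consider only large $n$ satisfying \eqref{eq:D}. Constants $C$ do not depend on $n$. Put
$$\delta=\varepsilon/10,\qquad c=\tfrac12\ln\bigl(2(1+\rho)\bigr)<1 .$$
Take a factorization of size $D$ as in \eqref{eq:D}. Restrict it to the range of $\E A_x$ and apply a congruence, so that $\E A_x=I$. Then $\tr B_f=\E f=n^{O(1)}$ for each $f$ in the family. Next replace $A_x$ by $0$ whenever $\tr A_x>De^{\delta n}$. This discards at most a fraction $e^{-\delta n}$ of the points. We now have
\begin{equation}\label{eq:norm}
\E A_x\preceq I,\qquad\|A_x\|\le De^{\delta n},\qquad 2^{-n}D\le e^{-(c+10\delta)n},\qquad(1+\rho)^nD\le e^{(c-10\delta)n}.
\end{equation}

Fix a finite grid $\Gamma\subset\T^m$, independent of $n$, and let $[\theta]$ be a grid point nearest to $\theta$, with ties broken by a fixed order. Choose the grid so fine that $|(\theta-[\theta])\cdot v|\le\delta/(2\pi)$ for all $v\in\Xi$, where $\theta-[\theta]$ is represented by a short real vector. Put
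$$k=\lceil\ln^2n\rceil,\qquad L=\Bigl\lfloor\frac n{k+m}\Bigr\rfloor,\qquad\alpha=\frac{\delta}{|\Gamma|L}.$$

Split the variables into blocks $x_0,x_1,\dots,x_k$, where $x_1,\dots,x_k\in\{0,1\}^L$, and write $Ux=\sum_bU_bx_b$. Block $0$ has at least $mL$ variables, and $kL=n-o(n)$. Fix $U_0$, with columns in $\Xi$, so that each unit vector occurs at least $L$ times. Draw the columns of $U_1,\dots,U_k$ independently from $\nu$.

Let $\cH_b$ be the space of $\C^D$-valued functions of $(x_0,\dots,x_b)$, with the $L^2$ norm of the uniform distribution. For $b\ge1$ we view its elements as $\cH_{b-1}$-valued functions of $x_b$, and operators on it as block matrices indexed by $x_b$. A family of maps $Y_x:\C^D\to\cH_{b-1}$, $x\in\{0,1\}^L$, defines a map $Y=(Y_x)_x:\C^D\to\cH_b$. Here $Y^*Y=\E\,Y_x^*Y_x$, and $YY^*$ has blocks $2^{-L}Y_xY_{x'}^*$. Let $Z_\xi$ be multiplication by $e(\xi\cdot x_b)$, and abbreviate $U_b^\top\theta$ to $\theta U_b$.

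\paragraph*{The measurements.}
For each $b\ge1$ and each $z=(x_{b+1},\dots,x_k)$ we shall choose an operator $\Omega=\Omega_b(z)$ on $\cH_b$ with the following properties:
\begin{equation}\label{eq:Omega}
\Omega\succeq I,\qquad\text{its diagonal blocks are}\preceq e^{3\delta L}I,\qquad\text{it does not depend on }U_b,\dots,U_k .
\end{equation}
These imply $\Omega\preceq2^Le^{3\delta L}I\preceq e^LI$, and so $0\preceq I-\Omega^{-\alpha}\preceq\alpha LI$. Hence the operators
$$E_\gamma=\delta^{-1}Z_{\gamma U_b}(I-\Omega^{-\alpha})Z_{\gamma U_b}^*\quad(\gamma\in\Gamma),\qquad E_\perp=I-\sum_{\gamma\in\Gamma}E_\gamma$$
are positive semidefinite and add up to $I$. They depend on $b$ and $z$, but not on $\theta$.

For a sequence of votes $o=(o',o_b)\in(\Gamma\cup\{\perp\})^b$ define maps $\Phi_b^{\theta,o}(z):\C^D\to\cH_b$ by
$$\Phi_0^\theta(z)=\bigl(e(\theta\cdot U_0x_0)A_{x_0,z}^{1/2}\bigr)_{x_0},\qquad
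\Phi_b^{\theta,o}(z)=E_{o_b}^{1/2}\,Z_{\theta U_b}\bigl(\Phi_{b-1}^{\theta,o'}(x,z)\bigr)_x .$$
Write $\Phi^{\theta,o}=\Phi_k^{\theta,o}$ and $|\Phi|^2=\Phi^*\Phi$. Let $s_\gamma(o)$ be the number of entries of $o$ that equal $\gamma$.

\paragraph*{The true candidate.}
The next lemma supplies the operators $\Omega$.

\begin{lemma}\label{lem:dom}
Let $\mathcal Y$ be a set of maps $Y=(Y_x)_x:\C^D\to\cH_b$ with $\max_x\|Y_x\|\le1$, whose linear span has dimension $R$. There is an operator $\Omega'\succeq0$ with diagonal blocks at most $R^2(1+\delta)^{2L}I$ such that
$$Z_\xi YY^*Z_\xi^*\preceq2^{-L}\Omega'\qquad\text{for all }Y\in\mathcal Y\text{ and }\xi\in[-\delta/\pi,\delta/\pi]^L .$$
\end{lemma}

\begin{proof}
Choose $Y^1,\dots,Y^R$ in the closure of $\mathcal Y$ so as to maximize the modulus of their determinant in a basis of the span. By Cramer's rule, each $Y\in\mathcal Y$ is a combination of them with coefficients of modulus at most $1$. For $J\subseteq\{1,\dots,L\}$, let $\chi_J$ be multiplication by $(-1)^{\sum_{i\in J}x_i}$. On a single bit $x$ we have $e(tx)=\frac{1+e(t)}2+(-1)^x\frac{1-e(t)}2$. Hence $Z_\xi=\sum_Jc_J\chi_J$ with $|c_J|\le\delta^{|J|}$. By \eqref{eq:cs}, the operator
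$$\Omega'=2^LR(1+\delta)^L\sum_{l,J}\delta^{|J|}\chi_JY^l(Y^l)^*\chi_J$$
has the domination property. Each $\chi_JY^l(Y^l)^*\chi_J$ has diagonal blocks at most $2^{-L}I$, which gives the bound on the diagonal.
\end{proof}

\begin{lemma}\label{lem:true}
The operators in \eqref{eq:Omega} can be chosen so that, for all $U_1,\dots,U_k$ and all $\theta$,
$$\sum_o(1-\delta)^{s_{[\theta]}(o)}\,|\Phi^{\theta,o}|^2\preceq Ce^{-\alpha(c+5\delta)n}I .$$
\end{lemma}

\begin{proof}
Let $q=1/(1-\alpha)$. For a matrix $M\succeq I$, let $\lceil M\rceil$ be obtained by rounding each eigenvalue up to an integer power of $1+1/n$. Define
$$M_0(z)=\bigl\lceil I+\E_{x_0}A_{x_0,z}\bigr\rceil,\qquad M_b(z)=\bigl\lceil(\E_xM_{b-1}(x,z)^q)^{1/q}\bigr\rceil .$$
All eigenvalues of these matrices lie in $[1,e^{2n}]$, and so belong to one set of $O(n^2)$ numbers. Since $\lceil M\rceil$ commutes with $M$, we have $M_b^q\preceq(1+1/n)^q\,\E_xM_{b-1}^q$. Also $\E M_0^q\preceq4(4De^{\delta n})^{q-1}I$ by \eqref{eq:norm}. As $(q-1)/q=\alpha$, it follows that $\|M_k\|\le C(De^{\delta n})^\alpha$.

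We choose $\Omega_b$ by induction so that, for all $\theta$ and $z$,
\begin{equation}\label{eq:ind}
\sum_o(1-\delta)^{s_{[\theta]}(o)}\,|\Phi_b^{\theta,o}(z)|^2\preceq2^{-\alpha Lb}M_b(z).
\end{equation}
For $b=k$ this proves the lemma, by \eqref{eq:norm} and $kL=n-o(n)$. For $b=0$ it is clear.

Let $b\ge1$ and fix $z$. Write $M_x=M_{b-1}(x,z)$ and $M=(\E M_x^q)^{1/q}$, and put
$$T_x^{\theta,o'}=2^{\alpha L(b-1)/2}(1-\delta)^{s_{[\theta]}(o')/2}\,\Phi_{b-1}^{\theta,o'}(x,z)\,M_x^{-1/2}.$$
Stack these maps over the $\beta=(|\Gamma|+1)^{b-1}$ sequences $o'$. By the induction hypothesis, the result $T_x^\theta:\C^D\to\bigoplus_{o'}\cH_{b-1}$ is a contraction.

Apply Lemma~\ref{lem:dom} to the set of all maps $(T_x^{\theta,o'}M_x^{it})_x$, over all $\theta$, $o'$ and real $t$. For fixed $o'$, such a map is a scalar multiple of a trigonometric polynomial in $\theta$ and $t$. There are $n^{O(1)}$ frequencies in $\theta$ and, because of the rounding, $O(n^2)$ frequencies in $t$. So $R\le\beta n^{O(1)}=e^{o(L)}$. The set does not depend on $U_b,\dots,U_k$. Hence $\Omega=I+\beta\Omega'$ satisfies \eqref{eq:Omega} for large $n$.

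Now fix $\theta$ and $U_b$, and let $\xi=(\theta-[\theta])U_b$. Let $\Omega$ and $Z_\xi$ act on each summand of $\bigoplus_{o'}\cH_b$. By Lemma~\ref{lem:dom} and \eqref{eq:cs}, every stacked map $Y=(T_x^\theta M_x^{it})_x$ satisfies
\begin{equation}\label{eq:edge}
Z_\xi YY^*Z_\xi^*\preceq2^{-L}\Omega .
\end{equation}
Consider the entire function
$$G(\zeta)=(2^{-L}\Omega)^{-\zeta/2}\,Z_\xi\,\bigl(T_x^\theta M_x^{q(1-\zeta)/2}\bigr)_x\,M^{-q(1-\zeta)/2}.$$
Imaginary powers of positive definite matrices are unitary, so $G$ is bounded on the strip $0\le\operatorname{Re}\zeta\le1$. On $\operatorname{Re}\zeta=0$ we have $\|G\|^2\le\|M^{-q/2}(\E M_x^q)M^{-q/2}\|=1$. On $\operatorname{Re}\zeta=1$ we have $\|G\|\le1$ by \eqref{eq:edge}. The three-lines theorem gives $\|G(\alpha)\|\le1$. Since $q(1-\alpha)=1$, this says that $X=(T_x^\theta M_x^{1/2})_x$ satisfies
$$X^*Z_\xi^*\Omega^{-\alpha}Z_\xi X\preceq2^{-\alpha L}M\preceq2^{-\alpha L}M_b(z).$$
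Summing over the last vote in \eqref{eq:ind} produces the operator
$$Z_{\theta U_b}^*(I-\delta E_{[\theta]})Z_{\theta U_b}=Z_\xi^*\Omega^{-\alpha}Z_\xi .$$
So the left side of \eqref{eq:ind} equals $2^{-\alpha L(b-1)}X^*Z_\xi^*\Omega^{-\alpha}Z_\xi X$. This completes the induction.
\end{proof}

\paragraph*{The distant candidates.}
Call $\gamma\in\Gamma$ \emph{distant} from $\theta$ if $|\hat\nu(\gamma-\theta)|\le\rho+\delta$.

\begin{lemma}\label{lem:false}
Let $\gamma$ be distant from $\theta$. With probability at least $1-e^{-\delta n}$ over $U_1,\dots,U_k$,
$$\sum_o(1+\delta)^{s_\gamma(o)}\,|\Phi^{\theta,o}|^2\preceq e^{\alpha(c-5\delta)n}I .$$
\end{lemma}

\begin{proof}
Put $\Lambda_b=\E_z\sum_o(1+\delta)^{s_\gamma(o)}|\Phi_b^{\theta,o}(z)|^2$, so that $\Lambda_0=\E A_x\preceq I$. Let $X$ be the map obtained by stacking $(1+\delta)^{s_\gamma(o')/2}(\Phi_{b-1}^{\theta,o'}(x,z))_x$ over all $o'$ and $z$, with the uniform distribution on $z$. It does not depend on $U_b$, and
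$$\Lambda_{b-1}=X^*X,\qquad\Lambda_b=X^*WX .$$
Here $W$ is block diagonal in $(o',z)$, with blocks
$$Z_{\theta U_b}^*(I+\delta E_\gamma)Z_{\theta U_b}=Z_\xi(2I-\Omega^{-\alpha})Z_\xi^*,\qquad\xi=(\gamma-\theta)U_b .$$
For $t\ge1$ we have $1\le2-t^{-\alpha}\le t^\alpha$. So the corresponding block of $W^{1/\alpha}$ is at most $Z_\xi\Omega Z_\xi^*$.

Averaging $Z_\xi\Omega Z_\xi^*$ over $U_b$ multiplies the $(x,x')$ block of $\Omega$ by $\prod_i\hat\nu((x_i-x_i')(\gamma-\theta))$. These multipliers form the $L$-th tensor power of a Hermitian $2\times2$ matrix with eigenvalues $1\pm|\hat\nu(\gamma-\theta)|$. That tensor power is at most $(1+\rho+\delta)^LI$. By the Schur product theorem, the average is at most $(1+\rho+\delta)^L$ times the block diagonal part of $\Omega$. With \eqref{eq:Omega} we get
$$\E_{U_b}W^{1/\alpha}\preceq(1+\rho)^Le^{4\delta L}I .$$
Inequality \eqref{eq:lt} now yields $\E_{U_b}\tr\Lambda_b^{1/\alpha}\le(1+\rho)^Le^{4\delta L}\tr\Lambda_{b-1}^{1/\alpha}$. By iteration and \eqref{eq:norm},
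$$\E\,\|\Lambda_k\|^{1/\alpha}\le\E\tr\Lambda_k^{1/\alpha}\le D(1+\rho)^ne^{4\delta n}\le e^{(c-6\delta)n}.$$
The lemma follows from Markov's inequality.
\end{proof}

\paragraph*{The approximation.}
Let $\tau=\alpha cn/\delta$. For each complete sequence of votes $o$ define
$$S_o=\{\theta\in\T^m:\ s_{[\theta]}(o)\ge\tau,\text{ and }s_\gamma(o)<\tau\text{ for all }\gamma\text{ distant from }\theta\}.$$
This set satisfies \eqref{eq:S}. Indeed, if $\theta,\theta'\in S_o$ and $|\hat\nu(\theta'-\theta)|\le\rho$, then $[\theta']$ is distant from $\theta$ and has at least $\tau$ votes, which is impossible.

By averaging, we can fix $U$ so that the bound of Lemma~\ref{lem:false} holds for all distant $\gamma$, for every $\theta$ outside a set of measure at most $|\Gamma|e^{-\delta n}$. We have $(1-\delta)^{-\tau}\le e^{\alpha(c+\delta)n}$ and $(1+\delta)^{-\tau}\le e^{-\alpha(c-\delta)n}$. So for $\theta$ outside the exceptional set, Lemmas~\ref{lem:true} and~\ref{lem:false} give
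$$\sum_{o:\ \theta\notin S_o}|\Phi^{\theta,o}|^2\preceq Ce^{-4\delta\alpha n}I .$$
For exceptional $\theta$ the sum is at most $\E A_x\preceq I$. Let $u=u_U$, and let $B$ be the factor of $F(Ux-u)$. Since $\alpha n\ge\delta k/|\Gamma|$ and $\tr B=n^{O(1)}$, we obtain, in the Frobenius norm,
\begin{equation}\label{eq:tail}
\sum_o\int_{\T^m\setminus S_o}\|\Phi^{\theta,o}B^{1/2}\|_2^2\,d\theta\le n^{-\omega(1)} .
\end{equation}

The measurement of stage $b$ is block diagonal in the later variables, so it commutes with their phases. Hence
$$\Phi^{\theta,o}B^{1/2}=\sum_{y\in\Z^m}e(\theta\cdot y)\,K_o\psi(y),\qquad\psi(y)=\bigl(\mathbf 1[Ux=y]\,A_x^{1/2}B^{1/2}\bigr)_{x\in\{0,1\}^n},$$
where $K_o$ is the product of the operators $E_{o_b}^{1/2}$. It does not depend on $\theta$, and $\sum_oK_o^*K_o=I$. Let $p$ be the distribution of $Ux$ for uniform $x$, and let $p'(y)$ be the probability that $Ux=y$ and $x$ was not discarded. Then $\|\psi(u+y)\|_2^2=F(y)p'(u+y)$. By Lemma~\ref{lem:flat} in the Appendix, $p(u)\ge n^{-O(1)}$, and the ratio $p'(u+y)/p(u)$ is at most $1$ and tends to $1$ for each fixed $y$. Define
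$$g_o(y)=p(u)^{-1/2}\int_{S_o}e\bigl(-\theta\cdot(u+y)\bigr)\,\Phi^{\theta,o}B^{1/2}\,d\theta,\qquad G_n(y)=\sum_o\|g_o(y)\|_2^2 .$$
With $\T^m$ in place of $S_o$, the formula for $g_o(y)$ would give $p(u)^{-1/2}K_o\psi(u+y)$. By \eqref{eq:tail}, Cauchy--Schwarz and the triangle inequality,
$$\sup_{y\in\Z^m}\Bigl|\sqrt{G_n(y)}-\sqrt{F(y)p'(u+y)/p(u)}\Bigr|\longrightarrow0 .$$
Thus $G_n\le2F+1$ for large $n$, and $G_n\to F$ pointwise. The coordinates of $g_o$ in an orthonormal basis have spectrum in $S_o$, and they are the required terms. This proves Proposition~\ref{prop:main}.\qed

\medskip
\textbf{Open question.} Our bounds meet when the weights may be arbitrarily large constants. For the complementations of $f_d$, the base of the exponential lies between $\sqrt{4/3}$ and $\sqrt2$, and we do not know its value. It would also be interesting to characterize the polynomials in several variables for which Theorem~\ref{thm:lower} is tight.

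{\small
\begin{thebibliography}{99}
\bibitem{Adl} V.~E. Adler. A modification of Crum's method. \emph{Theoret. Math. Phys.} 101, 1994.
\bibitem{Ara} H.~Araki. On an inequality of Lieb and Thirring. \emph{Lett. Math. Phys.} 19, 1990.
\bibitem{Bei} S.~Beigi. Sandwiched R\'enyi divergence satisfies data processing inequality. \emph{J. Math. Phys.} 54, 2013.
\bibitem{BPZ} G.~Braun, S.~Pokutta, D.~Zink. Affine reductions for LPs and SDPs. \emph{Math. Program.} 173, 2019.
\bibitem{DL} M.~Deza, M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.
\bibitem{DFR} F.~Dupuis, O.~Fawzi, R.~Renner. Entropy accumulation. \emph{Comm. Math. Phys.} 379, 2020.
\bibitem{BI} Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.
\bibitem{FSP15} H.~Fawzi, J.~Saunderson, P.~A. Parrilo. Equivariant semidefinite lifts and sum-of-squares hierarchies. \emph{SIAM J. Optim.} 25, 2015.
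\bibitem{FSP16} H.~Fawzi, J.~Saunderson, P.~A. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. \emph{Math. Program.} 160, 2016.
\bibitem{FMPTW} S.~Fiorini, S.~Massar, S.~Pokutta, H.~R. Tiwary, R.~de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62, 2015.
\bibitem{GPT} J.~Gouveia, P.~A. Parrilo, R.~R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.
\bibitem{Gri} D.~Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. \emph{Comput. Complexity} 10, 2001.
\bibitem{Hay} M.~Hayashi. Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing. \emph{J. Phys. A} 35, 2002.
\bibitem{HS} E.~Horowitz, S.~Sahni. Computing partitions with applications to the knapsack problem. \emph{J. ACM} 21, 1974.
\bibitem{KL} P.~K. Kothari, A.~D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
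\bibitem{Kre} M.~G. Krein. On a continual analogue of a Christoffel formula from the theory of orthogonal polynomials. \emph{Dokl. Akad. Nauk SSSR} 113, 1957.
\bibitem{KLM} A.~Kurpisz, S.~Lepp\"anen, M.~Mastrolilli. Tight sum-of-squares lower bounds for binary polynomial optimization problems. ICALP 2016. arXiv:1605.03019.
\bibitem{Las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.} 11, 2001.
\bibitem{Lau} M.~Laurent. Lower bound for the number of iterations in semidefinite hierarchies for the cut polytope. \emph{Math. Oper. Res.} 28, 2003.
\bibitem{LRS} J.~R. Lee, P.~Raghavendra, D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. STOC 2015. arXiv:1411.6317.
\bibitem{LPWY} T.~Lee, A.~Prakash, R.~de Wolf, H.~Yuen. On the sum-of-squares degree of symmetric quadratic functions. CCC 2016.
\bibitem{LWW} T.~Lee, Z.~Wei, R.~de Wolf. Some upper and lower bounds on PSD-rank. \emph{Math. Program.} 162, 2017.
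\bibitem{OAI} OpenAI. Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math, 2026.
\bibitem{Par} P.~A. Parrilo. \emph{Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization}. PhD thesis, Caltech, 2000.
\bibitem{STKI} S.~Sakaue, A.~Takeda, S.~Kim, N.~Ito. Exact semidefinite programming relaxations with truncated moment matrix for binary polynomial optimization problems. \emph{SIAM J. Optim.} 27, 2017.
\bibitem{Zie} G.~M. Ziegler. \emph{Lectures on Polytopes}. Springer, 1995.
\end{thebibliography}
}

\appendix
\section*{Appendix}
\section{Missing proofs}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
Multiplying a term by a character does not change its modulus. So we may assume that all spectra lie in $[-\eta,\eta]^m$. The integral that defines a term $g$ then extends it to $\R^m$, and $G_n=\sum|g|^2$ extends with it.

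Let $\chi$ be a smooth function supported in $(-\frac12,\frac12)^m$, and let $\kappa(w)=\int\chi(\theta)e(\theta\cdot w)d\theta$. This is a Schwartz function. Expanding $\chi(\theta)e(-\theta\cdot w)$ in a Fourier series gives
\begin{equation}\label{eq:sample}
e(-\theta\cdot w)=\sum_{y\in\Z^m}\kappa(y-w)\,e(-\theta\cdot y)\qquad\text{for }w\in\R^m,\text{ whenever }\chi(\theta)=1 .
\end{equation}

(a) Choose $\chi=1$ on $[-2\eta,2\eta]^m$. This box contains the frequencies of $G_n$, so \eqref{eq:sample} gives $G_n(w)=\sum_y\kappa(y-w)G_n(y)$. Differentiating \eqref{eq:sample} at $\theta=0$ shows that polynomials satisfy the same identity. By dominated convergence, $F(w)=\lim_nG_n(w)\ge0$.

(b) Let $\deg F\le2d$ and $\eta<1/4$. Fix a smooth $\chi_1$ that equals $1$ on $[-1,1]^m$ and is supported in $[-2,2]^m$, and let $\kappa_1$ be its transform. Using \eqref{eq:sample} with $\chi(\theta)=\chi_1(\theta/\eta)$, we get
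$$g(w)=\sum_y\eta^m\kappa_1\bigl(\eta(y-w)\bigr)g(y).$$
Let $\partial$ be any partial derivative of order $d+1$. By Cauchy--Schwarz,
$$|\partial g(w)|^2\le C\eta^{2d+2}\sum_y\eta^m(1+\eta|y-w|)^{-m-2d-1}|g(y)|^2,$$
where $C$ is independent of $\eta$ and $n$. Sum over the terms of $G_n$ and use $G_n\le2F+1$. This gives
$$\sum_g|\partial g(w)|^2\le C\eta^{2d+2}(|w|+1/\eta)^{2d}\le C\eta^2(1+|w|)^{2d}.$$
Let $\tilde g$ be the Taylor polynomial of $g$ of degree $d$ at $0$. Then $\tilde G_n=\sum|\tilde g|^2$ is a sum of squares of real polynomials of degree at most $d$. The integral form of the remainder and the triangle inequality give
$$\bigl|G_n(y)^{1/2}-\tilde G_n(y)^{1/2}\bigr|\le C\eta(1+|y|)^{2d+1}.$$
Let $\eta\to0$, choosing $n$ large for each $\eta$. The resulting polynomials $\tilde G_n$ converge to $F$ on $\{0,\dots,2d\}^m$, and hence coefficientwise. The cone of sums of squares of degree at most $2d$ is closed, so it contains $F$.
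\end{proof}

\begin{lemma}\label{lem:flat}
In the proof of Proposition~\ref{prop:main} we have $p(u)\ge n^{-O(1)}$ and $p'(u+y)\le p(u)$ for all $y\in\Z^m$. Moreover, $p'(u+y)/p(u)\to1$ for each fixed $y$.
\end{lemma}

\begin{proof}
The vector $Ux$ takes $n^{O(1)}$ values and $u$ is a most likely one. This gives the first two claims.

By the choice of $U_0$, the distribution $p$ is a convolution $p_0*p_1$ of two distributions, where $p_0$ is the law of $m$ independent binomial variables with parameters $L$ and $1/2$. Fix $y$. Comparing consecutive binomial coefficients shows that $p_0(w+y)\ge(1-o(1))p_0(w)$, uniformly over all $w$ whose coordinates are within $L^{2/3}$ of $L/2$. By Hoeffding's inequality, the other $w$ have total mass at most $2me^{-2L^{1/3}}$. Therefore
$$p'(u+y)\ge p(u+y)-e^{-\delta n}\ge(1-o(1))\bigl(p(u)-2me^{-2L^{1/3}}\bigr)-e^{-\delta n}.$$
Since $p(u)\ge n^{-O(1)}$, the right side is $(1-o(1))p(u)$.
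\end{proof}

\end{document}
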